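# Energy Limits of Deterministic Convex Federated Learning: A Computation–Communication Threshold at Quadratically Many Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy efficient federated learning (FL) balances local computing against wireless transmission. We ask whether any protocol can avoid this tradeoff, and show that in a natural setting none can. Consider deterministic protocols that minimize the average of $N$ convex, 1-Lipschitz losses over the unit ball of $\mathbb R^d$ to a small accuracy $\epsilon$. Each device has an exact subgradient oracle and its own link to a server, and $N/\epsilon\le d\le\epsilon^{-2}$. With $\tilde O(d^2)$ bits, $\tilde\Theta(d)$ subgradient evaluations in total are necessary and sufficient. With at most a small constant times $d^2$ bits, $\Omega(\min\{Nd,\epsilon^{-2}\})$ evaluations are necessary, and $\tilde O(Nd/\epsilon)$ bits already attain this number up to a logarithm. Over these budgets, the optimal tradeoff is therefore a single step, up to logarithmic factors. The lower bound places no restriction on memory, query points or encodings. For $J$ classes of devices with different energy costs, under a mild condition on class sizes, we determine the least energy spent on evaluations and bits. The bounds match up to factors polynomial in $J$ and $\log(Nd/\epsilon)$ and the additive cost of $1/\epsilon$ ordinary rounds.

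## 1 Introduction

A mobile device in FL spends energy on evaluating gradients and on exchanging messages. Chen et al. [1] call these activities "working" and "talking". They observe that the two costs are comparable on current hardware, and they tune local steps, weight bit-widths and bandwidth to reduce their sum.

Such designs optimize an upper bound for one algorithm. They leave open whether the tradeoff belongs to the learning problem itself. There is reason for doubt, since several convex problems admit a single method that is optimal in both communication rounds and local computation [4]–[6]. If that were always so, the best protocol would not depend on the relative prices of working and talking.

We show that the tradeoff is real, and we find its shape. Our results concern deterministic protocols for convex Lipschitz losses with exact subgradients. Work means the number of subgradient evaluations, and other arithmetic is free. Our contributions are as follows.

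- **Most devices must work or listen.** Let $N\le cd$ and $d\le\epsilon^{-2}$, where $c$ is a small constant. On some instance, more than half of the devices must each either make $\Omega(\min\{Nd,d^{3/2},\epsilon^{-2}\}/N)$ evaluations or receive $\Omega(d^2/N)$ bits (Theorem 2). This is the main technical result.

- **The tradeoff is a threshold.** For small $\epsilon$ and $N/\epsilon\le d\le\epsilon^{-2}$, we give protocols with quantized weights that match this bound up to logarithms. The optimal total work stays at $\tilde\Theta(\min\{Nd,\epsilon^{-2}\})$ as the budget grows from $\tilde\Theta(Nd/\epsilon)$ to $cd^2$ bits. It falls to $\tilde\Theta(d)$ at $\tilde\Theta(d^2)$ bits (Theorems 1 and 3).

- **Three strategies suffice for heterogeneous devices.** Suppose that $d\ge N/\epsilon$ and that the devices form a bounded number of price classes, none very small. Letting each class pick the cheapest of three modes minimizes energy, up to logarithms and the cost of $1/\epsilon$ ordinary rounds (Theorem 4).

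- **Free broadcast does not remove the tradeoff.** In the range of Theorem 3, total work $\tilde O(d)$ requires $\tilde\Omega(d^2)$ uplink bits even if every device hears every message for free (Corollary 1).

Section 2 reviews related work. Section 3 gives the model and the protocol. Section 4 presents the lower bound and the energy results. Section 5 compares the bounds with those of standard methods, and Section 6 concludes. All proofs are in the appendices.

## 2 Related Work

### 2.1 Cost-efficient design for FL

Energy-aware designs such as [1]–[3] allocate resources using the convergence bound of a chosen algorithm. Our lower bounds cover all deterministic protocols. Unlike [1], we treat convex nonsmooth losses and impose no deadline.

Communication sliding [4] reaches accuracy $\epsilon$ in $O(1/\epsilon)$ rounds with $O(\epsilon^{-2})$ evaluations per device; see also [5]. Cutting-plane methods use $\tilde O(d)$ evaluations per device. When loss $i$ depends on only $d_i$ coordinates, Dong et al. [7] use $\tilde O(\sum_i d_i)$ evaluations, and Ghadiri et al. [8] use $\tilde O(\sum_i d_i^2)$ bits with free broadcast. For general losses these bounds become $\tilde O(Nd)$ and $\tilde O(Nd^2)$. For $d\ge N/\epsilon$, Theorem 1 improves both by a factor of $N$.

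Our protocol builds on consensus ADMM [9], sliding [4] and incremental subgradient steps [10]. It also uses the potential argument for exponential weights [11] and a form of Grünbaum's inequality [12].

### 2.2 Lower bounds under resource constraints

A deterministic method needs $\Omega(\min\{d,\epsilon^{-2}\})$ evaluations even for one loss [13]. Woodworth and Srebro [14] prove an $\Omega(N/\epsilon)$ bound for sums in high dimension. Communication alone is bounded in [8] and [15]–[17]. These results constrain each resource separately.

The closest lower bounds are the memory–query tradeoffs of Marsden et al. [18] and their successors [19], [20]. We borrow their idea of hiding the solution in the null space of a random matrix that takes quadratically many bits to describe. Their arguments force one machine to relearn what it cannot store. Our devices have unlimited memory, so we need a different mechanism. We design subgradients that reveal the matrix quickly when pooled, but help any single device only slowly. We know of no published bound that gives this threshold.

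## 3 FL with Flexible Working and Talking

### 3.1 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $0<\epsilon\le1$. A server and $N$ devices seek to solve

$$F^\star=\min_{w\in\mathbb B}F(w),\qquad F=\frac1N\sum_{i=1}^N f_i .$$

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz. Only device $i$ can access it. An *evaluation* at a query point $w$ returns $f_i(w)$ and a subgradient. An *instance* consists of the losses and a fixed choice of subgradient at every point.

**Assumption 2.** A protocol is a finite sequence of *contacts*. In a contact, the server sends a nonempty bit string to a device of its choice. That device makes finitely many evaluations at arbitrary points and replies with a bit string. Each party acts by deterministic Borel rules, using only the messages and evaluations it has seen. Finally the server outputs $\hat w\in\mathbb B$.

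A protocol is *$\epsilon$-accurate* if $F(\hat w)-F^\star\le\epsilon$ on every instance. Let $W_i$ count the evaluations of device $i$, and let $C_i$ count the bits it sends or receives. The letter $c$ denotes a small positive absolute constant, which may differ between statements. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(Nd/\epsilon)$.

Set

$$K=\lceil 11/\epsilon\rceil,\qquad \mathcal L=\ln(NdK),\qquad q=\lceil\log_2(\sqrt d\,NK^2)\rceil .$$

The quantizer $[x]$ rounds each coordinate toward zero to a multiple of $2^{-q}$. It maps $\mathbb B$ into itself, and $\|[x]-x\|\le\zeta:=1/(NK^2)$.

### 3.2 FL with three device modes

Partition the devices into $J$ nonempty classes of sizes $N_1,\dots,N_J$. The outer loop is consensus ADMM.

**Algorithm 1**

1. Set $\bar x^0=0$ and $y_i^0=0$ for all $i$.
2. For $k=1,\dots,K$:
   - For each $i$ in turn, issue the request $z_i^k=\bar x^{k-1}-y_i^{k-1}$. Obtain a response in $\mathbb B$ and quantize it to get $x_i^k$.
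   - Set $\bar x^k=\frac1N\sum_i x_i^k$ and $y_i^k=y_i^{k-1}+x_i^k-\bar x^k$.
3. Output $\hat w=\frac1K\sum_{k=1}^K\bar x^k$.

Exact ADMM would respond with a proximal point of $f_i$. We only need the corresponding optimality inequality after summing over all requests. Each class obtains it in one of three modes, specified in Appendix A.

- **Pool.** The devices upload every subgradient, and the server keeps a joint cutting-plane model for the class.
- **Solo.** Each device keeps its own cutting-plane model and uploads only its responses.
- **Relay.** The devices take local subgradient steps on one iterate, which they pass along through the server.

### 3.3 Convergence analysis

**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 is $\epsilon$-accurate for every assignment of modes to classes. All evaluations occur at weights with $q$ fractional bits. Up to absolute constants, class $j$ incurs at most the following total costs.*

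| Mode | Evaluations | Bits |
|---|---|---|
| Pool | $J(N_j/\epsilon+d\mathcal L)$ | $Jd\mathcal L\,(N_j/\epsilon+d\mathcal L)$ |
| Solo | $JN_j(1/\epsilon+d\mathcal L)$ | $N_jd\mathcal L/\epsilon$ |
| Relay | $N_j/\epsilon+\big(JN_j/(N\epsilon)\big)^2$ | $N_jd\mathcal L/\epsilon$ |

*Proof.* See Appendix A.

For $J=1$ and $d\ge N/\epsilon$, Pool minimizes an average of $N$ losses with as few evaluations as one loss requires, up to a logarithm. It pays $\tilde O(d^2)$ bits. The next section shows when this payment is necessary.

## 4 Limits of Energy Efficient FL

### 4.1 Energy model

A device in class $j$ spends $e_j^{cp}>0$ per evaluation and $e_j^{cm}>0$ per bit sent or received. In a hardware model such as that of [1], these prices reflect processor power, transmit power and link rate. The energy of a run is

$$E=\sum_{j=1}^J\ \sum_{i\in\text{class }j}\big(e_j^{cp}W_i+e_j^{cm}C_i\big).$$

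### 4.2 Problem formulation

Let $E^\star$ be the infimum of the worst-case energy over all $\epsilon$-accurate protocols. Let $W^\star(C)$ be the least worst-case value of $\sum_iW_i$ among the $\epsilon$-accurate protocols that always satisfy $\sum_iC_i\le C$. Both quantities are defined under Assumptions 1–2.

### 4.3 The optimal tradeoff

**Theorem 2.** *Suppose that Assumptions 1–2 hold, $N\le cd$ and $d\le\epsilon^{-2}$. Every $\epsilon$-accurate protocol has an instance on which more than half of the devices each either*

- *make more than $\frac cN\min\{Nd,\ d^{3/2},\ \epsilon^{-2}\}$ evaluations, or*
- *receive more than $cd^2/N$ bits.*

*Proof.* See Appendix B.

The proof hides the solution in the subspace $\{(-M^\top\xi,\xi)\}$, where $M$ is a Gaussian matrix. A device is shown a useful direction $v$. To follow it within the subspace, the device needs the vector $M^\top v$. Each subgradient discloses only about a $1/m$ fraction of that vector, so one direction costs about $m$ evaluations. Help from the server costs order $d$ bits per direction. The system must follow order $d$ directions, and so it pays order $md$ evaluations or order $d^2$ bits.

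**Theorem 3.** *Suppose that Assumptions 1–2 hold, $\epsilon\le c$ and $N/\epsilon\le d\le\epsilon^{-2}$.*

1. *If $c^{-1}Nd\mathcal L/\epsilon\le C\le cd^2$, then*
$$c\min\{Nd,\epsilon^{-2}\}\le W^\star(C)\le c^{-1}\min\{Nd\mathcal L,\epsilon^{-2}\}.$$
2. *If $C\ge c^{-1}d^2\mathcal L^2$, then $cd\le W^\star(C)\le c^{-1}d\mathcal L$.*

*Proof.* See Appendix C.

Throughout the first range, extra communication saves at most a logarithmic factor of work. No deterministic compression rule or local-step schedule changes this.

**Theorem 4.** *Suppose that Assumptions 1–2 hold, $d\ge N/\epsilon$, and $\epsilon_j:=\epsilon N/N_j\le c$ for every class. Define*

$$\mathcal E_j=\min\big\{e_j^{cp}d+e_j^{cm}d^2,\ \ e_j^{cp}N_jd,\ \ e_j^{cp}\epsilon_j^{-2}\big\},\qquad E_0=\frac1\epsilon\sum_jN_j\big(e_j^{cp}+e_j^{cm}d\big).$$

*Then*

$$\frac cJ\sum_j\mathcal E_j\ \le\ E^\star\ \le\ \frac{J^2\mathcal L^2}{c}\Big(\sum_j\mathcal E_j+E_0\Big).$$

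*Proof.* See Appendix C.

The three terms of $\mathcal E_j$ correspond to Pool, Solo and Relay. A class can therefore choose its mode without knowing the prices of other classes. The term $E_0$ is the cost of $1/\epsilon$ rounds with one evaluation and $d$ bits per device.

Wireless models often charge only for the uplink. In the *broadcast model*, everyone sees a common transcript for free. The transcript determines the next speaker, the message boundaries and the output. Each turn adds at least one bit.

**Corollary 1.** *Under Assumption 1 and in the parameter range of Theorem 3, a deterministic $\epsilon$-accurate broadcast protocol with at most $C$ transcript bits needs at least $c\min\{Nd,\epsilon^{-2},d^3/C\}$ evaluations in the worst case.*

*Proof.* See Appendix C.

## 5 Performance Comparison

This comparison is analytical and omits logarithmic factors.

### 5.1 Comparison with standard methods

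We take $J=1$ and charge $\tilde O(d)$ bits per transmitted vector. The last column gives evaluations and bits for $d=N^5$ and $\epsilon=N^{-3}$.

| Method | Evaluations | Bits | Example |
|---|---|---|---|
| Subgradient descent | $N/\epsilon^2$ | $Nd/\epsilon^2$ | $N^7,\ N^{12}$ |
| Cutting planes | $Nd$ | $Nd^2$ | $N^6,\ N^{11}$ |
| Sliding [4] | $N/\epsilon^2$ | $Nd/\epsilon$ | $N^7,\ N^9$ |
| Better of Solo and Relay | $\min\{Nd,\epsilon^{-2}\}$ | $Nd/\epsilon$ | $N^6,\ N^9$ |
| Pool | $d$ | $d^2$ | $N^5,\ N^{10}$ |

The last two rows assume the range of Theorem 3. In the example, every deterministic protocol with $cN^{10}$ bits needs $\Omega(N^6)$ evaluations.

### 5.2 Impact of energy prices

Stay in this range with $J=1$. Put $W_1=\min\{Nd,\epsilon^{-2}\}$, and let $\rho=e_1^{cm}d/e_1^{cp}$ be the price of $d$ bits relative to one evaluation. If $\rho\le\epsilon W_1/N$, then $E_0\le2\mathcal E_1$. Theorem 4 then gives

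$$E^\star=\tilde\Theta\big(e_1^{cp}\min\{(1+\rho)d,\ W_1\}\big).$$

The best strategy changes from talking to working when $1+\rho$ reaches $W_1/d$. This switch lies within the stated price range, because $d\ge N/\epsilon$.

## 6 Conclusion

For deterministic convex Lipschitz FL with $N/\epsilon\le d\le\epsilon^{-2}$, we have shown that the optimal amount of work has a threshold near $d^2$ bits. We have also derived the resulting energy bounds for heterogeneous devices.

The lower bound uses an adaptive adversary and does not cover randomized protocols. We do not know whether Corollary 1 is tight at intermediate budgets. Pool and Solo store cuts and compute means of log-concave distributions, and our model does not charge for this bookkeeping.

## Appendix A: Proof of Theorem 1

### A.1 Additional notation

After one evaluation per device, we may subtract constants and assume $f_i(0)=0$. Fix a minimizer $u$ of $F$ on $\mathbb B$. For a request $z$ to device $i$, define

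$$\Delta_{i,z}(x)=f_i(x)-f_i(u)+\langle x-z,x-u\rangle .$$

Every request has $\|z\|\le2K-1$. Hence $\Delta_{i,z}$ is convex and $3K$-Lipschitz on $\mathbb B$.

To *take a cut* at $x\in\mathbb B$, obtain a subgradient $g$ at $[x]$ and form

$$\ell(w)=\big[f_i([x])\big]+\langle[g],w-[x]\rangle-3\zeta .$$

This affine function is 1-Lipschitz and is described by $O(d\mathcal L)$ bits. The rounding bounds give

$$\ell\le f_i\ \text{ on }\mathbb B,\qquad \ell(x)\ge f_i(x)-6\zeta\ge f_i(x)-1/K. \tag{1}$$

**Relay.** Class $j$ receives $T=N_jK$ requests. Put $\eta=N/(JT)$ and $H=\lceil J^2T/N^2\rceil$. The class shares an iterate $w$, initially zero. On request $z$, device $i$ receives $w$ and repeats the following $H$ times. It obtains $g\in\partial f_i(w)$, computes

$$w^+=\arg\min_{x\in\mathbb B}\Big\{\langle g,x\rangle+\tfrac12\|x-z\|^2+\tfrac1{2\eta}\|x-w\|^2\Big\},$$

and sets $w\leftarrow[w^+]$. Its response is the average of the points $w^+$. It also returns the final $w$.

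**Pool and Solo.** Both use the following procedure for a set $S$ of devices and a temperature $\tau>0$. The state consists of convex functions $\hat f_i\le f_i$ on $\mathbb B$, weights $A_i$ and a vector $b$. Initially $\hat f_i=-1$, $A_i=\tau K$ and $b=0$. Put

$$V(w)=\sum_{i\in S}A_i\hat f_i(w)+\langle b,w\rangle ,$$

and let $\mu$ be the distribution on $\mathbb B$ with density proportional to $e^{-V/\tau}$.

On request $(i,z)$, set $\omega=1$ and repeat these steps while $\omega>0$.

1. For $0\le h\le\omega$, let $x_h$ be the point that equals the mean of
$$\nu_h(dw)\ \propto\ \exp\!\big(-h(\hat f_i(w)+\langle x_h-z,w\rangle)/\tau\big)\,\mu(dw).$$
2. Choose the largest $h\le\omega$ with $\mathrm{KL}(\nu_h\|\mu)\le1/16$. Take a cut $\ell$ of $f_i$ at $x_h$.
3. If $\ell(x_h)\le\mathbb E_{\nu_h}\hat f_i+1/K$, *accept*: add $h$ to $A_i$, add $h(x_h-z)$ to $b$, and subtract $h$ from $\omega$. Otherwise *reject*: replace $\hat f_i$ by $\max\{\hat f_i,\ell\}$.

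The response is $\sum hx_h$ over the accepted steps of this request.

To see that Step 1 is well defined, replace $x_h$ in the exponent by a variable $x$. The mean is then a continuous map from $\mathbb B$ to itself, so it has a fixed point. Its Jacobian is $-h/\tau$ times a covariance matrix, so the fixed point is unique. Uniqueness and compactness make $x_h$ continuous in $h$. Consequently, in Step 2 either $h=\omega$ or the divergence equals $1/16$.

In Pool mode, the server runs one copy with $S$ equal to the class, and we put $P_j=N_jK+d\mathcal L$. In Solo mode, each device runs a copy with $S=\{i\}$, and we put $P_j=N_j(K+d\mathcal L)$. In both modes the temperature is $\tau_j=N/(JP_j)$.

### A.2 Key lemmas

**Lemma 1.** *For arbitrary responses in $\mathbb B$,*

$$\sum_{i,k}\Delta_{i,z_i^k}(x_i^k)\ge NK\big(F(\hat w)-F^\star\big)-N .$$

*Proof.* We have $\sum_iy_i^k=0$ and

$$x_i^k-z_i^k=y_i^k+(\bar x^k-\bar x^{k-1}),\qquad x_i^k-u=(y_i^k-y_i^{k-1})+(\bar x^k-u).$$

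The cross terms vanish on summing over $i$. Applying $\langle a,a-a'\rangle\ge\frac12(\|a\|^2-\|a'\|^2)$ to the other terms gives

$$\sum_{i,k}\langle x_i^k-z_i^k,x_i^k-u\rangle\ge\tfrac12\sum_i\|y_i^K\|^2-\tfrac N2 .$$

Also $\frac1K\sum_kx_i^k=\hat w+y_i^K/K$, so $\sum_kf_i(x_i^k)\ge Kf_i(\hat w)-\|y_i^K\|$. Add these inequalities and use $t^2/2-t\ge-1/2$. ∎

**Lemma 2.** *The unrounded responses of a Relay class satisfy $\sum\Delta\le2N_j+3N/J$.*

*Proof.* Optimality of $w^+$ gives

$$\langle g+w^+-z,w^+-u\rangle\le\frac{\|w-u\|^2-\|w^+-u\|^2-\|w^+-w\|^2}{2\eta}.$$

Moreover $f_i(w^+)-f_i(u)\le\langle g,w^+-u\rangle+2\|w^+-w\|$. Rounding changes $\|w^+-u\|^2$ by at most $4\zeta$. Therefore

$$\Delta_{i,z}(w^+)\le\frac{\|w-u\|^2-\|[w^+]-u\|^2}{2\eta}+2\eta+\frac{2\zeta}\eta .$$

The first term telescopes across all devices of the class, because they share $w$. By convexity of $\Delta_{i,z}$,

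$$\sum\Delta\le\frac1{2\eta H}+2\eta T+\frac{2\zeta T}{\eta}\le\frac N{2J}+\frac{2N}J+2N_j .\qquad∎$$

**Lemma 3.** *If $\nu$ has a log-concave density on $\mathbb B$ and $\phi$ is continuous and concave, then $\nu(\phi\ge\mathbb E_\nu\phi)\ge1/e$.*

*Proof.* This is a standard form of Grünbaum's inequality. Marginals of log-concave functions are log-concave [21], so $G(t)=\nu(\phi\ge t)$ is log-concave. We have $\nu(G(\phi)\le y)\le y$ for $y\in[0,1]$, and hence $\mathbb E\ln G(\phi)\ge-1$. Jensen's inequality gives $\ln G(\mathbb E\phi)\ge-1$. ∎

**Lemma 4.** *A Pool or Solo class completes every request. If it takes $Q_j$ cuts in total, its unrounded responses satisfy*

$$\sum\Delta+\frac{\tau_j}{16}Q_j\le2N_j+\frac{5N}J .$$

*Proof.* Consider one copy of the procedure, with $T=|S|K$ requests. Define

$$\Phi=-\tau\ln\mathbb E_{w\sim\mathrm{Unif}(\mathbb B)}e^{-V(w)/\tau}.$$

Initially $\Phi=-\tau T$.

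An accepted step replaces $\mu$ by $\nu_h$. By the definition of the divergence, it changes $\Phi$ by

$$h\big(\mathbb E_{\nu_h}\hat f_i+\langle x_h-z,x_h\rangle\big)+\tau\,\mathrm{KL}(\nu_h\|\mu).$$

The acceptance test and (1) give $\mathbb E_{\nu_h}\hat f_i\ge f_i(x_h)-2/K$. The divergence is $1/16$ unless the step completes a request.

At a rejected step, $\phi=\ell-\hat f_i$ is concave and $\mathbb E_{\nu_h}\phi>1/K$. Lemma 3 and Pinsker's inequality give

$$\mu(\phi\ge1/K)\ge e^{-1}-32^{-1/2}>0.19 .$$

Since $A_i\ge\tau K$, the function $V$ rises by at least $\tau$ on this set. It decreases nowhere. Thus $\Phi$ rises by at least $0.19(1-e^{-1})\tau>\tau/16$.

After $Q$ cuts we therefore have, with sums over accepted steps,

$$\Phi\ge-\tau T+\sum h\big(f_i(x_h)+\langle x_h-z,x_h\rangle\big)-2|S|+\frac\tau{16}(Q-T). \tag{2}$$

For an upper bound, note that $V$ is $L$-Lipschitz with $L=\tau T+3KT$. Restrict the integral to $(1-\kappa)u+\kappa\mathbb B$, where $\kappa=\tau/(2L)$. This gives

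$$\Phi\le V(u)+\tau+\tau d\ln(2L/\tau).$$

Since $1/\tau\le P_j\le(NdK)^2$, the logarithm is at most $5\mathcal L$. Since $\hat f_i(u)\le f_i(u)\le1$,

$$V(u)\le\tau T+\sum h\big(f_i(u)+\langle x_h-z,u\rangle\big).$$

Combining these bounds with (2) yields

$$\sum h\,\Delta_{i,z}(x_h)+\frac\tau{16}Q\le2|S|+5\tau(T+d\mathcal L).$$

This holds at every intermediate time, and the first sum is at least $-T(4K+2)$. Hence $Q$ is bounded and every request finishes. Apply convexity within each request, and sum over the copies run by the class. ∎

### A.3 Main results

Rounding the $NK$ responses adds at most $3NK^2\zeta\le3N$ to $\sum\Delta$. Lemmas 1, 2 and 4 now give

$$NK\big(F(\hat w)-F^\star\big)+\sum_{j\text{ in Pool or Solo}}\frac{\tau_j}{16}Q_j\le11N .$$

All terms on the left are nonnegative. Thus $F(\hat w)-F^\star\le11/K\le\epsilon$ and $Q_j\le176JP_j$. A Relay class takes $TH\le N_jK+(JKN_j/N)^2$ steps.

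Requests have coordinates in $(2^{-q}/N)\mathbb Z$ of magnitude at most $2K$. Every contact therefore uses $O(d\mathcal L)$ bits. Pool makes one contact per cut, and the other modes make one per request. This gives the stated costs. ∎

## Appendix B: Proof of Theorem 2

### B.1 Additional notation

Let $\theta=10^{-6}$ and $p=\lfloor d/2\rfloor$. Define

$$n=\Big\lfloor\frac{\theta p}N\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{N,\sqrt{\theta p},\frac1{d\epsilon^2}\Big\}\Big\rfloor,\qquad s=\lfloor\theta np\rfloor .$$

For $c\le\theta/3$, the hypotheses give $m,n\ge1$, $p\ge10^6$ and

$$mn\le Nn\le\theta p,\qquad m^2\le\theta p,\qquad mnN\le\theta/\epsilon^2 . \tag{3}$$

It suffices to find an instance on which more than half of the devices exceed $mn$ queries or $s$ received bits. Put

$$r=\Big\lfloor\frac p{2m}\Big\rfloor,\qquad \alpha=\frac12\sqrt{\frac rp},\qquad B=3Nn,\qquad \gamma=\frac{\alpha}{4\sqrt{2B}} .$$

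By (3),

$$r\ge\frac p{4m}\ge128m,\qquad \gamma\ge\frac1{40\sqrt{mnN}}\ge25\epsilon . \tag{4}$$

Write $w=(w',w'')\in\mathbb R^p\times\mathbb R^p$, ignoring one coordinate if $d$ is odd. Let $M\in\mathbb R^{p\times p}$ have independent $\mathcal N(0,1/p)$ entries, and put $\Lambda w=w'+M^\top w''$.

A *piece* is a vector $g=(a,Ma+\alpha v)$ with $\|a\|\le1$ and $\|v\|=1$. It satisfies

$$\langle g,w\rangle=\langle a,\Lambda w\rangle+\alpha\langle v,w''\rangle . \tag{5}$$

The adversary keeps an initially empty list $\mathcal G_i$ of pieces for each device. It answers queries according to

$$f_i(w)=\tfrac15\max\Big(\{0\}\cup\{\gamma-\langle g,w\rangle:g\in\mathcal G_i\}\Big). \tag{6}$$

It returns the gradient of the first maximizing term. The constant term comes first, followed by the pieces in order of creation.

**The adversary.** Every device starts out *live*. When a live device submits a query, the adversary makes *attempts* until one succeeds. It adds the resulting piece and then answers. The attempts for each device are grouped into *blocks* of $m$.

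A block opens when an attempt is needed and none remains. At that moment, call all queries submitted by this device *old*, including the pending one. Let

$$X=\operatorname{span}\{w'':w\text{ old}\}.$$

Let $Y$ be spanned by the vectors $\Lambda w$ for old $w$ and the vectors $a$ of the device's existing pieces. By (3), both spaces have dimension at most $p/2$.

Draw $v$ uniformly from the unit sphere of $X^\perp$. To do so, project and normalize the next vector in an independent Gaussian sequence reserved for this device. By a fixed measurable rule, choose mutually orthogonal $r$-dimensional subspaces $R_1,\dots,R_m$ of $Y^\perp$.

At attempt $k$ of the block, let $\mathcal Q$ be the span of the device's queries submitted since the opening. Then $\dim\mathcal Q<m$. Write $P_R$ for the orthogonal projection onto $R$. The attempt *succeeds* if

$$\|P_{R_k}\Lambda w\|\ge\alpha\|P_{X^\perp}w''\|\qquad\text{for all }w\in\mathcal Q . \tag{7}$$

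In that case $P_{R_k}\Lambda w\mapsto-\alpha\langle v,w''\rangle$ is a well-defined linear functional on $P_{R_k}\Lambda\mathcal Q$, of norm at most one. Let $a\in R_k$ be its representing vector of least norm. The adversary adds the piece $(a,Ma+\alpha v)$.

By (5), this piece is orthogonal to $\mathcal Q$. It is also orthogonal to the old queries, because $a\perp Y$ and $v\perp X$. Thus *each new piece is orthogonal to all queries that its device has submitted so far*.

A device stops being live as soon as one of the following occurs:

- it submits query number $mn+1$;
- it has received more than $s$ bits;
- it needs block number $2n+1$, an event that we call *overflow*.

Its list is then frozen, and further queries are answered by (6).

When the server outputs $\hat w$, each device that is still live gets one last piece $(0,\alpha v)$. Here $v$ is a fresh uniform unit vector orthogonal to $\hat w''$ and to $w''$ for all queries $w$ of that device.

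### B.2 Key lemmas

We use three standard facts.

- **(F1)** Suppose a standard Gaussian vector is observed through finitely many linear functionals, each chosen using earlier outcomes and independent randomness. Given this history, its projection onto the orthogonal complement of those functionals is standard Gaussian. This follows by induction from the independence of orthogonal components.
- **(F2)** For a $k\times l$ standard Gaussian matrix with $k\ge l$, each of the events $\sigma_{\min}<\sqrt k-\sqrt l-t$ and $\sigma_{\max}>\sqrt k+\sqrt l+t$ has probability at most $e^{-t^2/2}$ [22, Theorem II.13].
- **(F3)** The unit sphere of $\mathbb R^B$ has a $1/4$-net of size at most $9^B$. For symmetric $S$, the norm $\|S\|$ is at most twice the maximum of $|\lambda^\top S\lambda|$ over this net [23, Chapter 4].

Fix a device and a sequence $\sigma$ of messages. In the *isolated experiment*, we feed $\sigma$ to this device and let it interact with the adversary. We extend the protocol's rules by halting on histories where they are undefined. The experiment depends only on $M$ and the device's reserved Gaussian sequence.

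**Lemma 5.** *In an isolated experiment, each attempt fails with probability at most $e^{-r/32}$, conditionally on the history before it.*

*Proof.* The experiment can be run by observing only the following linear measurements of $M$:

- at each block opening, $M^\top w''$ for the old queries;
- at attempt $k$ of a block, $P_{R_k}M^\top w''$ for $w\in\mathcal Q$;
- after a success, $Ma$.

The history consists of these outcomes and the vectors $v$ drawn so far.

Consider the moment before attempt $k$ of the current block. The history determines $X$, $R_k$ and $\mathcal Q$. Every scalar measurement so far has the form $\langle x,My\rangle$, and we claim that $x\in X$ or $y\perp R_k$.

Measurements involving old queries have $x\in X$. This covers all openings and the tests made in earlier blocks. The vectors $a$ from earlier blocks lie in $Y$, which is orthogonal to $R_k$. The remaining measurements have $y\in R_l$ for some $l<k$ in the current block. This proves the claim.

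Condition additionally on $P_XMP_{R_k}$. By (F1), the map $\Gamma=P_{R_k}M^\top|_{X^\perp}$ still has independent $\mathcal N(0,1/p)$ entries in orthonormal bases. For $w\in\mathcal Q$,

$$P_{R_k}\Lambda w=Dw+\Gamma P_{X^\perp}w'',$$

where the linear map $D$ is now fixed.

Project this identity onto $R_k\cap(D\mathcal Q)^\perp$, which removes $Dw$. That space has dimension at least $r-m$. The vectors $P_{X^\perp}w''$ range over a fixed space of dimension at most $m$. If the latter space is zero, (7) is immediate. Otherwise apply (F2) with $t=\sqrt r/4$. Except with probability $e^{-r/32}$, the resulting Gaussian map has least singular value at least

$$\frac{\sqrt{r-m}-\sqrt m-\sqrt r/4}{\sqrt p}\ge\frac12\sqrt{\frac rp}=\alpha .$$

This implies (7). ∎

**Lemma 6.** *In the actual run, the probability that some device overflows is less than $1/4$.*

*Proof.* An overflowing device has made $2mn$ attempts with fewer than $mn$ successes. Take a union bound over the positions of $mn$ failures. By Lemma 5 and (4), an isolated experiment overflows with probability at most

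$$4^{mn}e^{-mnr/32}\le e^{-mnr/64}\le e^{-np/256}.$$

There are at most $4^s$ sequences of nonempty bit strings with total length at most $s$. Hence the probability that some device overflows in some such isolated experiment is at most

$$N4^se^{-np/256}\le pe^{-p/512}<1/4 .$$

In the actual run, the messages may depend on $M$. Nevertheless, a live device has received one of these sequences. Its interaction with the adversary is exactly the isolated experiment for that sequence. ∎

At most $N(2n+1)\le B$ vectors $v$ are drawn in the actual run. List them in order of creation. Pad the list with independent uniform unit vectors to obtain $v_1,\dots,v_B$, and let $U$ be the matrix with these columns.

**Lemma 7.** *Conditionally on any $M$ with $\|M\|\le3$, we have $U^\top U\succeq I/2$ with probability greater than $3/4$.*

*Proof.* Given the past, each $v_j$ is uniform on the unit sphere of a subspace of dimension at least $p/2$. Therefore, for any vector $x$ determined by the past,

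$$\mathbb E\big[e^{t\langle v_j,x\rangle}\mid\text{past}\big]\le e^{t^2\|x\|^2/p}.$$

Fix a unit vector $\lambda\in\mathbb R^B$ and put $x_j=\sum_{l\le j}\lambda_lv_l$. The process

$$S_j=\|x_j\|^2-\sum_{l\le j}\lambda_l^2$$

is a martingale with increments $2\lambda_j\langle v_j,x_{j-1}\rangle$. Stop it when $|S_j|$ first exceeds $1/4$. Until then $\|x_{j-1}\|^2\le2$, so the stopped value has moment generating function at most $e^{8t^2/p}$. Chernoff's bound gives

$$\Pr\big(|\lambda^\top(U^\top U-I)\lambda|>1/4\big)\le2e^{-p/512}.$$

By (F3), $\|U^\top U-I\|\le1/2$ except with probability $2\cdot9^Be^{-p/512}$. This is less than $1/4$ because $B\le3\theta p$. ∎

### B.3 Main results

By (F2), $\Pr(\|M\|>3)\le e^{-p/2}<1/4$. By Lemmas 6 and 7, we can fix an outcome in which $\|M\|\le3$, no device overflows, and $U^\top U\succeq I/2$.

*The instance is valid.* Every piece has norm at most $5$, so each function (6) is convex and 1-Lipschitz. A query answered while its device was live is orthogonal to the piece created for it. The maximum in (6) at that query was therefore at least $\gamma$. Every later piece contributes exactly $\gamma$ there. Later pieces thus change neither the value nor the first maximizing term. No pieces are added to a frozen list.

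The run consequently agrees with the run on the final, fixed instance. It terminates because only finitely many pieces are added and the protocol terminates on every valid instance.

*The optimum is zero.* Put

$$\xi=\frac{U(U^\top U)^{-1}\mathbf 1}{\sqrt{2B}},\qquad w^\star=\tfrac14(-M^\top\xi,\ \xi).$$

Then $\|\xi\|\le1$, and $\langle v_j,\xi\rangle=1/\sqrt{2B}$ for every $j$. Also $\|w^\star\|\le\sqrt{10}/4<1$ and $\Lambda w^\star=0$. By (5), every piece has $\langle g,w^\star\rangle=\gamma$. All the nonnegative functions $f_i$ vanish at $w^\star$, so $F^\star=0$.

*Fewer than half of the devices remain live.* The last piece of a live device is orthogonal to $\hat w$, so $f_i(\hat w)\ge\gamma/5$. If at least half of the devices were live, (4) would give

$$F(\hat w)-F^\star\ge\gamma/10>\epsilon ,$$

contradicting accuracy. Since no device overflowed, more than half exceeded $mn$ queries or $s$ received bits. ∎

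## Appendix C: Proofs of Theorems 3 and 4 and Corollary 1

We use the classical bound [13]. For $\epsilon\le c$, deterministic minimization of one convex 1-Lipschitz function on $\mathbb B$ requires $c\min\{d,\epsilon^{-2}\}$ evaluations in the worst case. Giving every device the same function shows that this bounds total work under any communication budget.

**Proof of Theorem 3.** The hypotheses give $N\le\epsilon d\le cd$. They also give $d^3\ge Nd\,\epsilon^{-2}$, so $d^{3/2}\ge\min\{Nd,\epsilon^{-2}\}$.

In Theorem 2, one of the two alternatives holds for more than $N/4$ devices. Every accurate protocol therefore has an instance with

$$\sum_iW_i>c\min\{Nd,\epsilon^{-2}\}\qquad\text{or}\qquad\sum_iC_i>cd^2 . \tag{8}$$

This proves the first lower bound. The classical bound proves the second.

For the upper bounds, apply Theorem 1 with $J=1$ and use $N/\epsilon\le d\le\epsilon^{-2}$. The better of Solo and Relay gives the first, and Pool gives the second. ∎

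**Proof of Theorem 4.** Assign each class the mode that attains its minimum $\mathcal E_j$. Summing the costs in Theorem 1 gives the upper bound.

For the lower bound, fix a class $j$ and give all other devices the zero function. The server can simulate those devices. This yields an $\epsilon_j$-accurate protocol for $N_j$ devices.

If $d\ge\epsilon_j^{-2}$, the classical bound gives worst-case energy at least $c\,e_j^{cp}\epsilon_j^{-2}\ge c\,\mathcal E_j$.

Otherwise $N_j/\epsilon_j\le N/\epsilon\le d\le\epsilon_j^{-2}$. By (8), the worst-case energy is at least

$$c\min\big\{e_j^{cm}d^2,\ e_j^{cp}N_jd,\ e_j^{cp}\epsilon_j^{-2}\big\}.$$

By the classical bound it is also at least $c\,e_j^{cp}d$. Averaging these two bounds gives $c\,\mathcal E_j/2$. Finally, $\max_j\mathcal E_j\ge\frac1J\sum_j\mathcal E_j$. ∎

**Proof of Corollary 1.** Let $c_2$ be the constant of Theorem 2, and put

$$N'=\big\lfloor\min\{N,\ c_2d^2/(2C)\}\big\rfloor .$$

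If $N'=0$ or $d>(2\epsilon)^{-2}$, the claimed bound is $O(d)$ and follows from the classical bound.

Otherwise form $N'$ groups of $\lfloor N/N'\rfloor$ devices. Give the devices of each group a common loss, and give the remaining devices the zero function. The groups contain at least $N/2$ devices, so the output is $2\epsilon$-accurate for the average of the $N'$ group losses.

Let one device simulate each group. Whenever a member of the group must speak, the server sends that device a start bit and the part of the transcript it has not seen. This protocol satisfies Assumption 2, and each device receives at most $2C\le c_2d^2/N'$ bits.

Theorem 2 now forces $\Omega(\min\{N'd,d^{3/2},\epsilon^{-2}\})$ evaluations. Since $d^{3/2}\ge\min\{Nd,\epsilon^{-2}\}$, this is $\Omega(\min\{Nd,\epsilon^{-2},d^3/C\})$. ∎
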